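# Logarithmic Price Corrections for Generalized Equilibrium Problems with Separable Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized equilibrium problems in $\mathbb R^n$ with an $L$-Lipschitz mapping and separable, lower semicontinuous costs on compact sets. Without convexity, such a problem may have no solution. We prove that it has an exact global solution after a constant of size at most $(1+2\log_2 n)L\delta$ is added to each coordinate of the mapping. Here $\delta$ is the length of the longest interval on which a cost differs from its convex envelope. Monotonicity is not needed, and Shapley–Folkman rounding gives only the order $\sqrt n$. For a monotone Lipschitz demand for $d$ goods, we give a randomized method with expected correction $O(L\delta\sqrt{\log 2n}\,\log 2d)$. It uses exact solutions of $O(\log 2d)$ convex problems and no Lipschitz constant, and the factor $\sqrt{\log 2n}$ cannot be omitted. For cocoercive demand, and hence for Tikhonov-regularized monotone problems, the correction of each firm is bounded in terms of its own nonconvexity.

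**Keywords:** generalized equilibrium problem; nonconvex cost; monotone operator; regularization method; discrete fixed point

**MSC:** 47H05; 47H10; 65K15; 90C26; 91B54

## 1. Introduction

Let $C_1,\dots,C_n\subset\mathbb R$ be nonempty compact sets, and let $\varphi_i:C_i\to\mathbb R$ be lower semicontinuous. Put $C=\prod_iC_i$ and $\varphi(x)=\sum_i\varphi_i(x_i)$. For a mapping $\mathcal A:\operatorname{conv}C\to\mathbb R^n$ and the bifunction $\mathcal F(x,y)=\varphi(y)-\varphi(x)$, the generalized equilibrium problem (GEP) reads:

$$\text{Find }x\in C\text{ such that }\ \mathcal F(x,y)+\langle\mathcal Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Song and Bazighifan [1] combined Tseng's method with Tikhonov regularization. Their iteration converges to the smallest norm solution of a solvable monotone GEP, provided that $\mathcal F(x,\cdot)$ is convex. Their motivating example is the oligopoly of Muu, Nguyen and Quy [2], in which costs are concave and piecewise linear and prices vary from firm to firm. The convexity assumption excludes this example.

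For a single good with affine prices, equilibria exist despite concave costs [3,4], and global and local methods are given in [2,5,6]. With several goods and asymmetric cross effects, equilibria can fail to exist. We therefore ask how much the price of each firm must be corrected to restore an exact equilibrium. We call $(x,t)\in C\times\mathbb R^n$ a *corrected solution* if

$$\mathcal F(x,y)+\langle\mathcal Ax+t,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$

The number $t_i$ is a unit tax or subsidy for firm $i$.

Let $\delta_i$ be the length of the longest interval on which $\varphi_i$ differs from its convex envelope, and put $\delta=\max_i\delta_i$. The classical approach, which goes back to Shapley, Folkman and Starr [7], solves the convexified problem and rounds each output to an end of such an interval. It gives $\|t\|_\infty=O(L\delta\sqrt n)$. A square root of the aggregate dimension likewise appears in the bound of Liu, Oudjane and Wan [8] for nonconvex aggregative games.

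When $\mathcal A$ is affine, independent random rounding, used for games in [9], gives $O(L\delta\sqrt{\log 2n})$. For nonlinear mappings, no rounding of this kind can improve on $\sqrt n$. Indeed, let $n\ge2$, $C_i=\{0,\dots,n\}$, $\varphi=0$, $z=(\frac12,\dots,\frac12)$ and

$$\mathcal Ax=x-z-\tfrac12\|x-z\|e_1 .$$

This mapping is strongly monotone and $\frac32$-Lipschitz, and $z$ is the only solution of the convexified problem. Every $x\in\{0,1\}^n$ requires $t_1\ge\sqrt n/4-1/2$.

We prove three results.

- **Theorem 1.** For every $L$-Lipschitz $\mathcal A$, some corrected solution has $\|t\|_\infty\le(1+2\log_2n)L\delta$.
- **Theorem 2.** For monotone Lipschitz demand, a polylogarithmic correction can be found by solving logarithmically many convex GEPs of the kind treated in [1].
- **Theorem 3.** For cocoercive demand, the bound for firm $i$ involves only $\delta_i$. In particular, convex firms need no correction.

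Theorem 1 also gives a form of Brouwer's theorem on the integer lattice. It concerns approximate fixed points, and so needs none of the direction-preserving conditions used for exact ones [10].

Several ideas are borrowed. Halving the number of unrounded coordinates is the partial coloring scheme of discrepancy theory [11]. Repeatedly splitting an error into a sparse part and a uniformly small part appears in Kashin representations [12]. Topological arguments have been used for nonadditive discrepancy under coordinatewise Lipschitz conditions [13,14]. Theorem 2 uses the constructive form [15] of Banaszczyk's theorem [16], which by itself handles affine demand. To our knowledge, the uniform bounds for nonlinear mappings and the firm-by-firm bound are new.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm, and Lipschitz constants refer to it. The letter $c$ denotes absolute constants, which may change from line to line.

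**Definition 1.** Extend $\varphi_i$ by $+\infty$ outside $C_i$. Let $\bar\varphi_i$ be its convex envelope, whose domain is $I_i=\operatorname{conv}C_i$. The *contact set* is $X_i=\{y\in C_i:\varphi_i(y)=\bar\varphi_i(y)\}$. The components of $I_i\setminus X_i$ are the *gaps* of firm $i$, and $\delta_i$ is their greatest length, or zero if there are none. Put $X=\prod_iX_i$ and $\bar\varphi=\sum_i\bar\varphi_i$.

A point $x$ is *adjacent* to $z\in\operatorname{conv}C$ if $x_i=z_i$ whenever $z_i\in X_i$, and otherwise $x_i$ lies in the closure of the gap containing $z_i$.

**Lemma 1.** *The following statements hold.*

(i) *$\bar\varphi_i$ is continuous on $I_i$ and affine on the closure of each gap. The set $X_i$ is compact and contains the ends of $I_i$.*

(ii) *$(x,t)$ is a corrected solution if and only if $x\in X$ and $-\mathcal Ax-t\in\partial\bar\varphi(x)$.*

(iii) *If $x$ is adjacent to $z$, then $\partial\bar\varphi(z)\subset\partial\bar\varphi(x)$.*

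(iv) *Let $\mathcal A$ be continuous, and let $\psi$ be proper, convex and lower semicontinuous with domain in $\operatorname{conv}C$. For each $t$, there is $z$ with $-\mathcal Az-t\in\partial\psi(z)$.*

**Proof.** The envelope is lower semicontinuous, and each of its values is attained by a convex combination of two points of $C_i$ [17, Corollary 3.47]. The points with positive weight belong to $X_i$, and $\bar\varphi_i$ is affine between them. A finite, convex, lower semicontinuous function on a compact interval is continuous. These facts give (i), and (iii) follows from (i).

A function and its convex envelope have the same minimum after any linear term is added. This gives (ii). For (iv), apply Brouwer's theorem to $z\mapsto\operatorname{prox}_\psi(z-\mathcal Az-t)$. $\square$

For $0\le b<n$ and $v\in\mathbb R^n$, let $\lambda_b(v)$ be the $(b+1)$-th largest of the numbers $|v_i|$. Define the soft threshold

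$$(\mathcal T_bv)_i=\operatorname{sign}(v_i)\max\{|v_i|-\lambda_b(v),0\}.$$

Since $\lambda_b$ is Lipschitz and $(b+1)\lambda_b(v)^2\le\|v\|^2$, we have the following standard fact.

**Lemma 2.** *The mapping $\mathcal T_b$ is Lipschitz. The vector $\mathcal T_bv$ has at most $b$ nonzero coordinates, and*

$$\|\mathcal T_bv\|\le\|v\|,\qquad\|v-\mathcal T_bv\|_\infty\le\|v\|/\sqrt{b+1}.$$

Our algorithms use the following market structure.

**Assumption 1.** $\mathcal Ax=K^{\mathsf T}G(Kx)$, where $G:\mathbb R^d\to\mathbb R^d$ and $K$ is a $d\times n$ matrix whose columns satisfy $\|k_i\|\le1$.

Thus firm $i$ supplies the bundle $x_ik_i$, and $-G$ is the inverse demand. Every mapping on $\mathbb R^n$ has this form with $K=I$ and $d=n$.

**Definition 2.** $G$ is *monotone* if $\langle Gq-Gq',q-q'\rangle\ge0$ for all $q,q'$. It is *$\Lambda^{-1}$-cocoercive* if this inner product is always at least $\Lambda^{-1}\|Gq-Gq'\|^2$.

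**Lemma 3** (cf. [7]). *Let $z\in\operatorname{conv}C$ and $N\subset\{1,\dots,n\}$. In each of the following statements, $x$ can be chosen adjacent to $z$ and equal to $z$ outside $N$.*

(i) *There is $x$ with $Kx=Kz$ such that at most $d$ coordinates $x_i$, $i\in N$, lie in gaps.*

(ii) *There is $x$ with $x_i\in X_i$ for $i\in N$ and*
$$\|K(x-z)\|^2\le\sum(z_i-u_i)(v_i-z_i),$$
*where the sum runs over the $i\in N$ for which $z_i$ lies in a gap $(u_i,v_i)$.*

**Proof.** (i) If more than $d$ such coordinates lie in gaps, their columns are linearly dependent. Move along a dependence until one of them reaches an end of its gap, and repeat.

(ii) Choose $x_i\in\{u_i,v_i\}$ independently with mean $z_i$. The bound holds in expectation. Fixing the coordinates one at a time, without increasing the conditional expectation, gives $x$. $\square$

A random vector $Y$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle a,Y\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

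**Lemma 4** ([15]). *Let $w_1,\dots,w_n$ have norm at most one, and let $a\in[-1,1]^n$. A randomized polynomial-time algorithm finds $\chi\in\{-1,1\}^n$ such that $\sum_i(\chi_i-a_i)w_i$ is $\sqrt{40}$-subgaussian.*

**Lemma 5.** *For $z\in\operatorname{conv}C$, one can draw $x\in X$ adjacent to $z$ such that*

$$\|x-z\|_1\le2\sum_i\operatorname{dist}(z_i,X_i)+\xi,$$

*where the random vector $(K(x-z),\xi)$ is $\sqrt{20}\,\delta$-subgaussian.*

**Proof.** Only the coordinates $z_i$ lying in gaps $(u_i,v_i)$ are involved. Let $\ell_i$ be the affine function that agrees with $|\cdot-z_i|$ at $u_i$ and $v_i$. Its slope $\beta_i$ lies in $[-1,1]$, and

$$\ell_i(z_i)=\frac{2(z_i-u_i)(v_i-z_i)}{v_i-u_i}\le2\operatorname{dist}(z_i,X_i).$$

Identify $[u_i,v_i]$ affinely with $[-1,1]$, and apply Lemma 4 to $w_i=(v_i-u_i)(k_i,\beta_i)/(\sqrt2\delta)$. The claim holds with $\xi=\sum_i\beta_i(x_i-z_i)$. $\square$

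**Lemma 6.** *Let $G$ be $L$-Lipschitz, let $Y$ be $\sigma$-subgaussian in $\mathbb R^d$, and fix $q\in\mathbb R^d$ and $r>0$. Then*

$$\mathbb E\|K^{\mathsf T}Y\|_\infty^2\le c\sigma^2\log2n,\qquad
\mathbb E\sup_{\|v\|_1\le r}\langle G(q+Kv)-Gq,Y\rangle\le c\sigma Lr\sqrt{\log2n}.$$

**Proof.** The first bound is the maximal inequality for $n$ subgaussian variables. For the second, let $\gamma$ be a standard Gaussian vector. Talagrand's comparison theorem [18, Section 8.6] states that, for every bounded set $U$,

$$\mathbb E\sup_{u\in U}\langle u,Y\rangle\le c\sigma\,\mathbb E\sup_{u\in U}\langle u,\gamma\rangle .$$

Take $U=\{G(q+Kv)-Gq:\|v\|_1\le r\}$. Since $G$ is $L$-Lipschitz, the Sudakov–Fernique inequality [18, Section 7.2] bounds the last expectation by

$$L\,\mathbb E\sup_{\|v\|_1\le r}\langle Kv,\gamma\rangle=Lr\,\mathbb E\|K^{\mathsf T}\gamma\|_\infty\le Lr\sqrt{2\log2n}.\qquad\square$$

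## 3. Main Results

We begin with existence. The proof rounds in stages, and the large coordinates of the error made at each stage are fed back into a single equation. This feedback is sparse. A dimension count then shows that few coordinates remain unrounded at a solution of the equation, so the next error is small.

**Theorem 1.** *Let $\mathcal A:\operatorname{conv}C\to\mathbb R^n$ be $L$-Lipschitz. Then there is a corrected solution $(x,t)$ with*

$$\|t\|_\infty\le(1+2\lfloor\log_2n\rfloor)L\delta .$$

**Proof.** Put $m=\lfloor\log_2n\rfloor$ and

$$\nu_j=2^{m-j}-1\quad(-1\le j\le m),\qquad b_j=2^{m-j-1}\quad(0\le j<m),\qquad b_m=0.$$

Then $\nu_0<n\le\nu_{-1}$, and $\nu_j=\sum_{l\ge j}b_l$ for $j\ge0$. Fix $\varepsilon\in(0,1)$. Call a gap *long* if its length exceeds $\varepsilon$. There are finitely many long gaps.

*Step 1: rounding maps.* For each long gap $(u,v)$ we shall choose nested, nondegenerate closed intervals, called its *windows* of generations $0,\dots,m+1$. The window of generation $0$ is $[u,v]$.

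The windows of generation $j$ determine a Lipschitz map $R_j$ of $\operatorname{conv}C$ into itself, acting coordinatewise. Outside the long gaps it is the identity. On a long gap $(u,v)$ with window $[u',v']$, it equals $u$ on $[u,u']$, equals $v$ on $[v',v]$, and is affine on $[u',v']$. Thus $R_0$ is the identity, and $R_jz$ is adjacent to $z$.

For $y\in\mathbb R^n$, put $z(y)=\operatorname{prox}_{\bar\varphi}(y)$. This map is nonexpansive, and $y-z(y)\in\partial\bar\varphi(z(y))$. Define

$$\Phi_0(y)=y-z(y)+\mathcal Az(y),\qquad\Delta_j(y)=\mathcal A(R_{j+1}z(y))-\mathcal A(R_jz(y)).$$

Let $f_j(y)$ be the number of firms $i$ for which $z_i(y)$ lies in one of the windows of generation $j$ of that firm. The points $R_{j+1}z(y)$ and $R_jz(y)$ differ only in these coordinates, and by at most $\delta$ in each. Therefore

$$\|\Delta_j(y)\|\le L\delta\sqrt{f_j(y)}.\tag{3}$$

Let $\mathcal B$ be the closed ball about the origin with radius

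$$M=1+(m+1)L\delta\sqrt n+\max_{z\in\operatorname{conv}C}\|\mathcal Az-z\|.$$

This ball does not depend on the windows.

*Step 2: choice of the windows.* Put $\varepsilon_0=\varepsilon$. Let $0\le j\le m$, and suppose that $\varepsilon_j>0$, a Lipschitz map $\Phi_j$, and the windows of generation $j$ have been chosen.

We choose a vector $\eta_j$ with $\|\eta_j\|\le\varepsilon_j/2$, and a *marked point* in the interior of each of these windows, so that no $y\in\mathbb R^n$ has both of the following properties:

(a) at least $n-\nu_j$ coordinates of $\Phi_j(y)+\eta_j$ vanish;

(b) for at least $\nu_j+1$ firms $i$, the number $z_i(y)$ is a marked point of firm $i$.

To see that this is possible, fix index sets $P,Q$ with $|P|=n-\nu_j$ and $|Q|=\nu_j+1$, and one long gap for each firm in $Q$. The map

$$y\longmapsto\big((-\Phi_j(y)_i)_{i\in P},\ (z_i(y))_{i\in Q}\big)$$

is Lipschitz from $\mathbb R^n$ to $\mathbb R^{n+1}$, so its image has measure zero. There are finitely many such choices of $P$, $Q$ and gaps. By Fubini's theorem, almost every choice of $\eta_j$ and of the marked points is admissible.

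Since $\mathcal B$ is compact, there is $\varepsilon_{j+1}\in(0,\varepsilon_j/2]$ such that no $y\in\mathcal B$ satisfies both (a) and (b), even when each equality is required only to within $\varepsilon_{j+1}$. The windows of generation $j+1$ are the closed intervals of radius $\varepsilon_{j+1}$ about the marked points. We take $\varepsilon_{j+1}$ small enough that they lie inside the previous windows. Hence, for $y\in\mathcal B$,

$$\#\{i:|(\Phi_j(y)+\eta_j)_i|>\varepsilon_{j+1}\}\le\nu_j\quad\Longrightarrow\quad f_{j+1}(y)\le\nu_j.\tag{4}$$

Now $R_{j+1}$ and $\Delta_j$ are defined, and we put

$$\Phi_{j+1}=\Phi_j+\eta_j+\mathcal T_{b_j}\Delta_j .$$

This map is Lipschitz by Lemma 2, so the construction continues. Note that $\sum_{l\ge j}\|\eta_l\|\le\varepsilon_j$ for every $j$.

*Step 3: a zero of the last map.* By (3) and Lemma 2, $\|y-\Phi_{m+1}(y)\|\le M$ for all $y$. Brouwer's theorem gives $y\in\mathcal B$ with $\Phi_{m+1}(y)=0$. At this point, for $0\le j\le m$,

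$$\Phi_j(y)+\eta_j=-\sum_{l\ge j}\mathcal T_{b_l}\Delta_l(y)-\sum_{l>j}\eta_l .$$

The first sum has at most $\nu_j$ nonzero coordinates, and the second has norm at most $\varepsilon_{j+1}$. By (4), $f_{j+1}(y)\le\nu_j$. Also $f_0(y)\le n\le\nu_{-1}$. From (3) and Lemma 2 we obtain

$$\|\Delta_j(y)-\mathcal T_{b_j}\Delta_j(y)\|_\infty\le L\delta\sqrt{\frac{\nu_{j-1}}{b_j+1}}\le\begin{cases}2L\delta,&j<m,\\ L\delta,&j=m.\end{cases}\tag{5}$$

Put

$$x=R_{m+1}z(y),\qquad t=\sum_{j=0}^m\big(\eta_j+\mathcal T_{b_j}\Delta_j(y)-\Delta_j(y)\big).$$

Since $\sum_j\Delta_j(y)=\mathcal Ax-\mathcal Az(y)$, the equation $\Phi_{m+1}(y)=0$ and Lemma 1(iii) give

$$-\mathcal Ax-t=y-z(y)\in\partial\bar\varphi(x).$$

By (5), $\|t\|_\infty\le(2m+1)L\delta+\varepsilon$. Moreover, $f_{m+1}(y)\le\nu_m=0$. Thus no coordinate of $x$ lies in a long gap, and $\operatorname{dist}(x_i,X_i)\le\varepsilon$ for all $i$.

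Let $\varepsilon\to0$ and take a cluster point of the pairs $(x,t)$. The set $X$ and the graph of $\partial\bar\varphi$ are closed, so Lemma 1(ii) finishes the proof. $\square$

For monotone mappings, the use of Brouwer's theorem can be replaced by a short sequence of convex problems. Each subproblem below is a GEP on a compact convex set, with a continuous convex cost and a monotone Lipschitz mapping. It is solvable by Lemma 1(iv) and satisfies the hypotheses of [1]. We assume that these subproblems are solved exactly.

If $\delta=0$, the convexified problem already solves (1), so let $\delta>0$.

---

**Algorithm 1:** Rounding with shrinking trust regions

**Initialization:** Find $z$ with $-\mathcal Az\in\partial\bar\varphi(z)$. Apply Lemma 3(i) to all coordinates, and call the result $z^0$. Set $t^0=0$, $r_j=2^{-j}d\delta$ and $J=\lceil\log_2d\rceil$. Perform Steps 1 and 2 for $j=0,\dots,J-1$.

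**Step 1.** Draw $x^j\in X$ from $z^j$ by Lemma 5.

**Step 2.** Let $B_j=\{z:\|z-x^j\|_1\le r_{j+1}\}$. Find $z^{j+1}\in B_j$ and $s^j$ in the normal cone of $B_j$ at $z^{j+1}$ such that
$$-\mathcal Az^{j+1}-t^j-s^j\in\partial\bar\varphi(z^{j+1}).$$
Set $t^{j+1}=t^j+s^j$.

**Output:** A point $x\in X$ nearest to $z^J$, and $t=t^J+\mathcal Az^J-\mathcal Ax$.

---

**Theorem 2.** *Let Assumption 1 hold with $G$ monotone and $L$-Lipschitz. Then Algorithm 1, which does not use $L$, returns a corrected solution with*

$$\mathbb E\|t\|_\infty\le cL\delta\sqrt{\log2n}\,\log2d,\qquad\mathbb E\|x-z^0\|_1\le cd\delta .$$

**Proof.** Step 2 is well defined by Lemma 1(iv) and the sum rule, since $x^j\in\operatorname{dom}\bar\varphi$ is interior to $B_j$. By Lemmas 1(iii) and 3(i) for $j=0$, and by Step 2 for $j>0$,

$$-\mathcal Az^j-t^j\in\partial\bar\varphi(z^j),\qquad\sum_i\operatorname{dist}(z_i^j,X_i)\le r_j.\tag{6}$$

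Fix $j<J$ and condition on the earlier rounds. Put $q=Kz^j$, $Y=K(x^j-z^j)$ and $v=z^{j+1}-x^j$. Since $s^j$ is normal to $B_j$, we have $\langle s^j,v\rangle=r_{j+1}\|s^j\|_\infty$.

By Lemma 1(iii), $-\mathcal Az^j-t^j\in\partial\bar\varphi(x^j)$. Using first the monotonicity of $\partial\bar\varphi$ and then that of $\mathcal A$, we find

$$\begin{aligned}
r_{j+1}\|s^j\|_\infty&\le\langle\mathcal Az^{j+1}-\mathcal Az^j,\ x^j-z^{j+1}\rangle\\
&\le\langle\mathcal Az^{j+1}-\mathcal Az^j,\ x^j-z^j\rangle\\
&=\langle G(q+Y+Kv)-Gq,Y\rangle\\
&\le L\|Y\|^2+\sup_{\|v'\|_1\le r_{j+1}}\langle G(q+Kv')-Gq,Y\rangle .
\end{aligned}\tag{7}$$

By Lemma 5 and (6),

$$\|Y\|^2=\langle K^{\mathsf T}Y,x^j-z^j\rangle\le\|K^{\mathsf T}Y\|_\infty(2r_j+|\xi|).$$

We have $\mathbb E\xi^2\le c\delta^2$ and $r_j>\delta$. Lemma 6 and the Cauchy–Schwarz inequality therefore give $\mathbb E\|Y\|^2\le cr_j\delta\sqrt{\log2n}$. Lemma 6 also bounds the supremum in (7). Dividing by $r_{j+1}=r_j/2$, we obtain

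$$\mathbb E\|s^j\|_\infty\le cL\delta\sqrt{\log2n}.$$

The output $x$ is adjacent to $z^J$, so $(x,t)$ is a corrected solution by (6) and Lemma 1. Since $\|x-z^J\|_1\le r_J\le\delta$, we have $\|\mathcal Az^J-\mathcal Ax\|_\infty\le L\delta$. Summing over $j$ proves the first estimate. The second follows from

$$\mathbb E\|z^{j+1}-z^j\|_1\le r_{j+1}+2r_j+c\delta\le cr_j .\qquad\square$$

**Remark 1.** If $K=I$, the reduction in the initialization is unnecessary. One may then take for $z^0$ the smallest norm solution of the convexified problem, which is the limit of the method of [1]. Theorem 2 turns it into a corrected solution, moving the coordinates by $O(\delta)$ on average.

In Theorems 1 and 2, a small firm may bear a correction caused by a large one. Cocoercivity prevents this. For $j\ge0$, put

$$\rho_j=2^{-j}\sqrt{2d}\,\delta,\qquad N_j=\{i:\delta_i>2^{-j}\delta\},\qquad
\tau_i^j=\begin{cases}2\Lambda\min\{\delta_i,\rho_j\},&i\in N_j,\\0,&i\notin N_j.\end{cases}$$

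---

**Algorithm 2:** Rounding with $\ell_1$ regularization

**Initialization:** Find $z^0$ with $-\mathcal Az^0\in\partial\bar\varphi(z^0)$. Set $t^0=0$ and $j=1$.

**Step 1.** Starting from $z^{j-1}$, apply Lemma 3(i) with $N=N_j\setminus N_{j-1}$, and then Lemma 3(ii) with $N=N_j$. Call the result $x^j$.

**Step 2.** Find $z^j$ and a subgradient $s^j$ of $z\mapsto\sum_i\tau_i^j|z_i-x_i^j|$ at $z^j$ such that
$$-\mathcal Az^j-t^{j-1}-s^j\in\partial\bar\varphi(z^j).$$
Set $t^j=t^{j-1}+s^j$.

**Step 3.** If $\rho_j\le\delta_{\min}:=\min\{\delta_i:\delta_i>0\}$, output $(z^j,t^j)$. Otherwise increase $j$ by one and go to Step 1.

---

**Theorem 3.** *Let Assumption 1 hold with $G$ being $\Lambda^{-1}$-cocoercive. Then Algorithm 2 stops after $\lceil\log_2(\sqrt{2d}\,\delta/\delta_{\min})\rceil$ rounds. Its output is a corrected solution $(x,t)$ with*

$$|t_i|\le(7+\log_2d)\,\Lambda\,\delta_i,\qquad i=1,\dots,n.$$

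**Proof.** We show by induction that

$$\|K(x^j-z^{j-1})\|\le\rho_j,\tag{8}$$

$$\sum_{i\in N_j}\delta_i|z_i^j-x_i^j|\le\rho_j^2/8.\tag{9}$$

Since $N_0=\emptyset$, (9) is trivial for $j=0$. Assume that it holds for $j-1$.

Suppose that $i\in N_{j-1}$ and that $z_i^{j-1}$ lies in a gap $(u,v)$. Then $x_i^{j-1}\in X_i$ lies outside this gap, so

$$(z_i^{j-1}-u)(v-z_i^{j-1})\le\delta_i|z_i^{j-1}-x_i^{j-1}|.$$

These firms contribute at most $\rho_{j-1}^2/8$ to the sum in Lemma 3(ii). At most $d$ firms of $N_j\setminus N_{j-1}$ contribute, each by at most $\delta_i^2/4\le\rho_{j-1}^2/(8d)$. The total is at most $\rho_{j-1}^2/4=\rho_j^2$, which proves (8).

Put $g=G(Kz^j)-G(Kz^{j-1})$. Since $x^j$ is adjacent to $z^{j-1}$, we have $-\mathcal Az^{j-1}-t^{j-1}\in\partial\bar\varphi(x^j)$. The monotonicity of each $\partial\bar\varphi_i$ gives

$$\tau_i^j|z_i^j-x_i^j|=s_i^j(z_i^j-x_i^j)\le-\langle k_i,g\rangle(z_i^j-x_i^j).\tag{10}$$

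Summing over $i$ and using cocoercivity and (8), we get

$$\begin{aligned}
\sum_i\tau_i^j|z_i^j-x_i^j|&\le-\langle g,K(z^j-z^{j-1})\rangle+\langle g,K(x^j-z^{j-1})\rangle\\
&\le-\|g\|^2/\Lambda+\rho_j\|g\|\le\Lambda\rho_j^2/4 .
\end{aligned}\tag{11}$$

The left side is nonnegative, so $\|g\|\le\Lambda\rho_j$. If $\delta_i\ge\rho_j$, then $i\in N_j$ and $\tau_i^j=2\Lambda\rho_j>\|g\|$, and (10) forces $z_i^j=x_i^j$. Every other $i\in N_j$ has $\tau_i^j=2\Lambda\delta_i$. Hence (11) implies (9).

In the last round, every firm with $\delta_i>0$ has $\delta_i\ge\rho_j$, and therefore $z_i^j=x_i^j\in X_i$. The other firms have $X_i=I_i$. By Lemma 1(ii), the output is a corrected solution. The number of rounds follows from Step 3.

Finally, $|t_i|\le\sum_j\tau_i^j$, and only rounds with $\rho_j<\sqrt{2d}\,\delta_i$ contribute. At most $(3+\log_2d)/2$ of these rounds have $\rho_j\ge\delta_i$. The remaining values of $\rho_j$ sum to at most $2\delta_i$. Thus

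$$|t_i|\le2\Lambda\delta_i\Big(\frac{3+\log_2d}{2}+2\Big)=(7+\log_2d)\Lambda\delta_i .\qquad\square$$

Theorem 3 applies to the regularized problem of [1].

**Corollary 1.** *Let $\mathcal A:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, and let $\alpha>0$. The GEP with mapping $\mathcal A+\alpha I$ has a corrected solution with*

$$|t_i|\le(7+\log_2n)\frac{(L+\alpha)^2}{\alpha}\,\delta_i,\qquad i=1,\dots,n .$$

**Proof.** The mapping $\mathcal A+\alpha I$ is $\alpha$-strongly monotone and $(L+\alpha)$-Lipschitz, so it is $\alpha(L+\alpha)^{-2}$-cocoercive. Apply Theorem 3 with $K=I$. $\square$

## 4. Applications to Fixed Point and Oligopoly Problems

We first obtain the lattice form of Brouwer's theorem.

**Corollary 2.** *Let $M$ be a positive integer, and let $T:[0,M]^n\to[0,M]^n$ be $L$-Lipschitz. Then some integer point $x$ satisfies*

$$\|x-Tx\|_\infty\le(1+L)(1+2\log_2n).$$

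**Proof.** Apply Theorem 1 with $C_i=\{0,\dots,M\}$, $\varphi=0$ and $\mathcal A=I-T$. If $x_i>(Tx)_i$, then $x_i>0$, and (2) with $y=x-e_i$ gives $x_i-(Tx)_i\le-t_i$. The opposite case is symmetric. $\square$

Next we consider games without a potential.

**Corollary 3.** *Let player $i$ minimize $f_i(x)+\varphi_i(x_i)$ over $C_i$, where $f_i$ is convex and differentiable in $x_i$. Suppose that $(\partial_if_i)_{i\le n}$ is $L$-Lipschitz on $\operatorname{conv}C$. Then there are unit taxes with $|t_i|\le(1+2\log_2n)L\delta$ under which the game has a pure Nash equilibrium.*

**Proof.** Apply Theorem 1 to $\mathcal A=(\partial_if_i)_i$, and use $f_i(y_i,x_{-i})-f_i(x)\ge\partial_if_i(x)(y_i-x_i)$. $\square$

In a Cournot market with inverse demand $-G$, firm $i$ minimizes $x_i\langle k_i,G(Kx)\rangle+\varphi_i(x_i)$. No taxes are imposed in the next statement.

**Corollary 4.** *Let $\|k_i\|\le1$ and $C_i\subset[0,D_i]$, and put $D=\max_iD_i$.*

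(i) *If $G$ is monotone and $L$-Lipschitz, there is $x\in C$ at which no firm can gain more than $cLD^2\sqrt{\log2n}\,\log2d$ by deviating.*

(ii) *If $G$ is $\Lambda^{-1}$-cocoercive, there is $x\in C$ at which each firm $i$ can gain at most $(8+\log_2d)\Lambda D_i^2$.*

**Proof.** At a corrected solution with prices held fixed, firm $i$ gains at most $|t_i|D_i$. Its own effect on prices adds at most $LD_i^2$, where $L=\Lambda$ in case (ii). Apply Theorems 2 and 3, noting that $\delta_i\le D_i$. $\square$

When prices depend on the average output, $\Lambda$ has order $1/n$, and (ii) gives an error of order $(\log2d)/n$. The corresponding bound in [8] has order $\sqrt d/n$. That bound covers a wider class of games, with vector decisions and without monotonicity.

We close with two lower bounds. Both use the cost

$$h(y)=\min\{3y,1+y\},\qquad y\in[0,1],$$

which is increasing, concave and piecewise linear, as in [1,2]. Its convex envelope is $2y$, and its only gap is $(0,1)$.

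**Example 1** (The factor $\sqrt{\log2n}$ in Theorem 2 is needed). Let $d=2m$ and

$$G(q_1,q_2)=\big(q_2-2\cdot\mathbf 1,\ \tfrac12\mathbf 1-q_1\big),\qquad q_1,q_2\in\mathbb R^m .$$

This mapping is monotone and $1$-Lipschitz. Take $m$ firms with columns $(e_i,0)$ and cost $h$. For each $\sigma\in\{-1,1\}^m$, add a firm with column $(0,\sigma/\sqrt m)$ and cost $\sqrt m\,y/4$ on $[0,m]$. Then $n=m+2^m$ and $\delta=1$.

Suppose that a corrected solution has $\|t\|_\infty<\sqrt m/4$, and write $Kx=(q_1,q_2)$. By Lemma 1(ii), $\omega=2q_1-\mathbf 1$ is a sign vector. The corrected marginal loss of firm $\sigma$ is

$$\frac{\sqrt m}{4}+t_\sigma-\frac{\langle\sigma,\omega\rangle}{2\sqrt m}.$$

Hence firm $\omega$ produces $m$, and every firm $\sigma$ with $\langle\sigma,\omega\rangle\le0$ produces nothing. It follows that $\langle q_2,\omega\rangle\ge m^{3/2}$.

On the other hand, optimality of the first $m$ firms requires $\omega_i((q_2)_i+t_i)\le0$ for each $i$. This gives $\langle q_2,\omega\rangle<m^{3/2}/4$, a contradiction. Every corrected solution therefore has $\|t\|_\infty\ge\frac14\sqrt{\log_2n-1}$.

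**Example 2** (Regularization is needed for a firm-by-firm bound). Let $L,\alpha>0$ and

$$\mathcal A(x_1,x_2)=\big(Lx_2-2,\ L(\tfrac12-x_1)\big).$$

Take $\varphi_1=h$, and $\varphi_2=0$ on $[-L/\alpha,L/\alpha]$. Since $\delta_2=0$, any bound proportional to $\delta_i$ requires $t_2=0$.

For the mapping $\mathcal A+\alpha I$, this forces $x_2=L(x_1-\frac12)/\alpha$. Then $x_1=0$ requires $t_1\ge L^2/(2\alpha)$, while $x_1=1$ requires $t_1\le-L^2/(2\alpha)-\alpha$. So the order $L^2/\alpha$ in Corollary 1 is optimal for $\alpha\le L$. Letting $\alpha\to0$ shows that Theorem 3 has no analogue in which $\Lambda$ is only the Lipschitz constant of a monotone mapping.

## 5. Conclusions

A finite-dimensional Lipschitz GEP with separable nonconvex costs on compact sets becomes exactly solvable after a price correction that grows at most logarithmically with the dimension. Under monotonicity, a polylogarithmic correction is found by solving a short sequence of convex GEPs. Under cocoercivity, which Tikhonov regularization provides, the correction of each firm is controlled by its own nonconvexity.

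The examples show that the factor $\sqrt{\log2n}$ in Theorem 2 and the order $L^2/\alpha$ in Corollary 1 are necessary. We have not determined whether the factor $\log n$ in Theorem 1, or the factor $\log d$ in Theorems 2 and 3, can be reduced.
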